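\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\de{\mathrm d}
\def\eps{\varepsilon}\def\mmse{\mathsf{mmse}}\def\sF{\mathsf F}\def\sT{\mathsf T}
\def\op{\mathrm{op}}\def\alg{\mathrm{alg}}\def\Out{\mathsf{Out}}\def\normal{\mathsf N}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\btheta{\boldsymbol\theta}\def\bnu{\boldsymbol\nu}\def\bzeta{\boldsymbol\zeta}
\def\bB{\boldsymbol B}\def\bD{\boldsymbol D}\def\bG{\boldsymbol G}\def\id{\boldsymbol I}
\def\bW{\boldsymbol W}\def\bX{\boldsymbol X}\def\bg{\boldsymbol g}\def\bh{\boldsymbol h}
\def\bm{\boldsymbol m}\def\bp{\boldsymbol p}\def\br{\boldsymbol r}\def\bu{\boldsymbol u}
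\def\bw{\boldsymbol w}\def\bx{\boldsymbol x}\def\by{\boldsymbol y}\def\bz{\boldsymbol z}
\def\bzero{\boldsymbol 0}\def\hbm{\hat{\bm}}\def\hby{\hat{\by}}
\def\tbm{\tilde{\bm}}\def\tby{\tilde{\by}}\def\tbz{\tilde{\bz}}
\def\<{\langle}\def\>{\rangle}

\title{Diffusion Sampling from Spiked Matrix Posteriors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior of the spiked matrix model is a standard test case for sampling in high dimension. Montanari and Wu proved that a discretized diffusion, with drift computed by approximate message passing (AMP), samples from it up to an arbitrarily small normalized Wasserstein error. Their theorem covers every finitely supported prior and every signal-to-noise ratio above a constant.

We give a short proof of this theorem, for the same algorithm and under the same hypotheses. An elementary contraction estimate shows both that AMP is Lipschitz in its input and that it forgets its initialization. The posterior is controlled through a single upper bound on a mutual information. The proof needs no replica formula, no overlap concentration, no path regularity, and no state evolution for spectral initializations. It also shows that the number of steps can be taken polynomial in the inverse accuracy.
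\end{abstract}

\tableofcontents

\section{Introduction}

In a Bayesian model, a parameter $\btheta\in\R^n$ is drawn from a known prior, data $\cD$ are generated given $\btheta$, and inference rests on the posterior
\[
\mu_{\cD}:=\P(\btheta\in\cdot\mid\cD).
\]
Montanari and Wu \cite{MW23} sample from $\mu_\cD$ by simulating a diffusion whose drift is estimated by approximate message passing (AMP). Their main theorem \cite[Theorem 3]{MW23} shows that the method succeeds for the spiked matrix model with a discrete prior, at constant signal-to-noise ratio. We give a short proof of that theorem, based on two observations:
\begin{itemize}
\item[$(i)$] AMP contracts on a fixed neighborhood of the signal. This follows from Markov's inequality and a union bound. It can therefore be proved first, and then used to compute the error of AMP.
\item[$(ii)$] The time integral of the posterior variance is a conditional entropy. A lower bound on this one number shows that the drift of the algorithm is accurate on average over time, which is all that the sampler needs.
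\end{itemize}

\subsection{The observation process and its discretization}\label{sec:process}

Let $\bG$ be a standard Brownian motion in $\R^n$, independent of $(\btheta,\cD)$, and suppose that $\btheta$ is bounded. Define
\[
\by(t):=t\btheta+\bG(t),\qquad \cF_t:=\sigma\big(\cD,(\by(s))_{s\le t}\big).
\]
The posterior mean and the normalized posterior variance at time $t$ are
\[
\bm(t):=\E[\btheta\mid\cF_t],\qquad V(t):=\frac1n\E\big[\|\btheta-\bm(t)\|_2^2\mid\cF_t\big].
\]
By sufficiency, both depend only on $(\cD,\by(t))$. The process
\begin{equation}\label{eq:innov}
\bB(t):=\by(t)-\int_0^t\bm(s)\,\de s
\end{equation}
is a continuous $\cF_t$-martingale with quadratic variation $t\id_n$. By L\'evy's characterization, it is a Brownian motion independent of $\cD$. Thus $\by$ solves $\de\by=\bm\,\de t+\de\bB$, and it reveals $\btheta$ as $t\to\infty$. The sampler is an Euler scheme for this equation, with $\bm$ replaced by a computable estimate.

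\subsection{The spiked matrix model}

Let $\pi$ be a finitely supported probability measure on $\R$, normalized to have unit second moment. We observe
\begin{equation}\label{eq:model}
\bX=\frac{\beta}{n}\btheta\btheta^\sT+\bW,\qquad \btheta\sim\pi^{\otimes n}.
\end{equation}
The noise $\bW\sim\mathrm{GOE}(n)$ is independent of $\btheta$. It is symmetric, with independent entries $W_{ij}\sim\normal(0,1/n)$ for $i<j$ and $W_{ii}\sim\normal(0,2/n)$. The parameters $\beta$ and $\pi$ are known, and the goal is to sample from $\mu_{\bX}$. The case $\pi=\mathrm{Unif}(\{\pm1\})$ is $\mathbb Z_2$-synchronization.

\subsection{Contributions}

The result is stated as Theorem \ref{thm:main}. Its original proof occupies Appendices B, C and G.1--G.5 of \cite{MW23}, more than twenty pages. That proof imports the limiting Bayes error and overlap concentration from \cite{LM19}, state evolution with spectral initialization from \cite{MV21}, and eigenvector asymptotics from \cite{BGN11}. We use none of these results and no lemma of \cite{MW23}. Our external inputs are the tail bound for the norm of a GOE matrix, the I-MMSE identities, and ordinary state evolution. They are stated in Appendix \ref{app:facts}.

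\paragraph{One stability estimate.} We compare two AMP runs that may differ in both input and initialization (Lemma \ref{lem:stab}). Equal initializations give the Lipschitz bound. Equal inputs allow us to exchange the spectral initialization for one that is independent of $\bW$. The estimate needs no change of coordinates and no burn-in phase.

\paragraph{One entropy bound, for all priors.} We add to the data the sign that aligns the top eigenvector of $\bX$ with $\btheta$. This changes the conditional entropy by at most $\log2$, so one computation identifies the posterior variance for symmetric and non-symmetric priors alike (Lemma \ref{lem:area}). In \cite{MW23}, symmetric priors require a separate proof of overlap concentration.

\paragraph{No path regularity.} A single application of Pythagoras' theorem bounds the estimation error and the discretization error together (Theorem \ref{thm:gen}).

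\paragraph{Polynomially many steps.} Accuracy $\xi$ is reached in $\xi^{-O(1)}$ Euler steps. The parameters chosen in \cite{MW23} give a number of steps exponential in $\xi^{-2}$.

\begin{remark}[Scope]
The paper \cite{MW23} also analyzes two other algorithms, for continuous priors and for linear regression, which include a free energy minimization stage. We do not treat those algorithms. As in \cite{MW23}, the threshold on $\beta$ is a large constant that we do not optimize.
\end{remark}

\subsection{Notations}

For $\bx,\bx'\in\R^n$ we write $\<\bx,\bx'\>_n=\<\bx,\bx'\>/n$ and $\|\bx\|_n=\|\bx\|_2/\sqrt n$. Scalar functions act on vectors entrywise, and $\bW_{SS}$ is the principal submatrix indexed by $S$. We denote by $W_2$ the Wasserstein distance for $\|\cdot\|_2$, by $H$ entropy, and by $I$ mutual information. Throughout, $(\Theta,G)\sim\pi\otimes\normal(0,1)$. The positive constants $C,c$ depend only on $\pi$ and may change from line to line.

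The phrase `with high probability' and the symbol $o_P(1)$ refer to $n\to\infty$ with all other parameters fixed. For uniformly bounded $Z_n$, the statement $Z_n\le a+o_P(1)$ is equivalent to $\E(Z_n-a)_+\to0$. By Jensen's inequality, such a statement passes to conditional expectations of $Z_n$.

\section{Further related work}

The process of Section \ref{sec:process} is Eldan's stochastic localization \cite{Eld13}. El Alaoui, Montanari and Sellke \cite{EAMS22} turned it into a sampler for the Sherrington--Kirkpatrick model. The coupling and the Gronwall argument in Theorem \ref{thm:gen} come from their work and from \cite{MW23}. Reeves and Pfister \cite{RP25} control the discretization error of diffusion samplers, in relative entropy, through the monotonicity of the mean square error. We use the same mechanism.

That AMP contracts at large signal-to-noise ratio was shown by Celentano, Fan and Mei \cite{CFM23} for $\mathbb Z_2$-synchronization, and extended to discrete priors in \cite{MW23}. We keep two of their ideas: the derivative of the denoiser is split into two square roots, and small submatrices of $\bW$ have small norm. Mondelli and Venkataramanan \cite{MoV21} also analyze a spectral initialization through an auxiliary run with an independent start. Their auxiliary run emulates the power method, a step that contraction makes unnecessary here.

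Proving that an iterative estimator is optimal by comparing areas under error curves goes back to coding theory \cite{MMU08}. The method was applied to spiked models in \cite{DM14,DAM17,BDM16}, and it also underlies the analysis of AMP in \cite{EAMS22,EAMS25}. The bound on $I(\btheta;\bX)$ that we need is due to Krzakala, Xu and Zdeborov\'a \cite{KXZ16}, who use Guerra's interpolation. We include its proof.

\paragraph{Follow-up work.} For $\mathbb Z_2$-synchronization, other algorithms are now known to sample in total variation. Paliy and Sohn \cite{PS26} prove this for spectrally initialized Glauber dynamics at large $\beta$, again using the norms of small submatrices; see also \cite{BEAR26}. Li \cite{Li26} reaches every $\beta>1$ by importance resampling. These results are stronger for the uniform prior on $\{\pm1\}$, but they cover neither general discrete priors nor the diffusion algorithm. For Ising $p$-spin models, Anari, Das and Haqi \cite{ADH26} obtain polynomial dependence on the accuracy by stopping the diffusion at a logarithmic time, as we do.

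\section{General sampling scheme}

Fix a step size $\Delta>0$ and an integer $L\ge1$, and set $t_\ell=\ell\Delta$, $T=L\Delta$. Let $\hbm(\by,t)$ be an estimator of $\btheta$, which may also depend on $\cD$. Given i.i.d.\ vectors $\bw_1,\dots,\bw_L\sim\normal(0,\id_n)$, independent of $\cD$, the Euler scheme is
\begin{equation}\label{eq:euler}
\hby_0=\bzero,\qquad \hby_{\ell+1}=\hby_\ell+\Delta\,\hbm(\hby_\ell,t_\ell)+\sqrt\Delta\,\bw_{\ell+1},
\end{equation}
and its output is $\hbm(\hby_L,T)$.

Consider a sequence of such models in which $\|\btheta\|_n$ and $\|\hbm\|_n$ are uniformly bounded. We make three assumptions. They involve constants $\eps,\Lambda>0$ and a non-increasing function $v:[0,T]\to[0,1]$, none of which depends on $n$.
\begin{enumerate}
\item[$\mathsf{(A1)}$] (Estimation error) For each $\ell\le L$, we have $\|\hbm(\by(t_\ell),t_\ell)-\btheta\|_n^2\le v(t_\ell)+\eps+o_P(1)$.
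\item[$\mathsf{(A2)}$] (Posterior variance) We have $\int_0^T\E|V(t)-v(t)|\,\de t\to0$.
\item[$\mathsf{(A3)}$] (Stability) With high probability, for all $\ell\le L$ and all $\by$ with $\|\by-\by(t_\ell)\|_n\le1$,
\[
\|\hbm(\by,t_\ell)-\hbm(\by(t_\ell),t_\ell)\|_n\le\Lambda\|\by-\by(t_\ell)\|_n.
\]
\end{enumerate}

\begin{theorem}\label{thm:gen}
Assume $\mathsf{(A1)}$--$\mathsf{(A3)}$, and that $\rho:=e^{\Lambda T}\sqrt{T(\Delta+T\eps)}<1$. Run \eqref{eq:euler} with $\bw_{\ell+1}=(\bB(t_{\ell+1})-\bB(t_\ell))/\sqrt\Delta$; these vectors are i.i.d.\ standard Gaussian and independent of $\cD$. Then
\[
\|\hbm(\hby_L,T)-\btheta\|_n\le\Lambda\rho+\sqrt{v(T)+\eps}+o_P(1).
\]
\end{theorem}
We prove this in Appendix \ref{app:gen}.

\section{Main result: Spiked matrix model}

\subsection{Bayes AMP}

Define the scalar denoiser and its error by
\[
\sF(z;\gamma):=\E[\Theta\mid\gamma\Theta+\sqrt\gamma G=z],\qquad
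\mmse(\gamma):=\E\big[(\Theta-\sF(\gamma\Theta+\sqrt\gamma G;\gamma))^2\big].
\]
For $t\ge0$, set
\begin{equation}\label{eq:se}
\gamma_t^0=\beta^2-1,\qquad b_t^k=\beta^2\mmse(\gamma_t^k),\qquad \gamma_t^{k+1}=\beta^2+t-b_t^k.
\end{equation}
An \emph{AMP run at time $t$}, with input $\by$ and initialization $(\bm^0,\bm^{-1})$, is the sequence
\begin{equation}\label{eq:amp}
\bz^{k+1}=\beta\bX\bm^k+\by-b_t^k\bm^{k-1},\qquad \bm^{k+1}=\sF(\bz^{k+1};\gamma_t^{k+1}),\qquad k\ge0.
\end{equation}
Let $\bnu$ be a top eigenvector of $\bX$ with $\|\bnu\|_n^2=\beta^2(\beta^2-1)$. The \emph{spectral initialization from $\bnu$} is
\[
\bm^0=\sF(\bnu;\beta^2-1),\qquad \bm^{-1}=\kappa\bnu.
\]
Both usual conventions, $\kappa=0$ and $\kappa=\beta^{-2}$, are allowed. We write $\hbm^k(\by,t)$ for the $k$-th iterate of this run.

\subsection{Sampling algorithm and guarantee}

The eigenvector is determined only up to sign. If $\pi$ is not symmetric about the origin, its characteristic function is not real, so we can fix $s_0=s_0(\pi)\in\R$ with $\E\sin(s_0\Theta)>0$. The sign is then chosen by the rule of \cite[Appendix C.1]{MW23},
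\[
\cA(\bnu):=\operatorname{sign}\sum_{i=1}^n\sin\Big(\frac{s_0\nu_i}{\beta^2-1}\Big).
\]

\begin{algorithm}[H]
\caption{The sampler of \cite[Algorithm 2]{MW23}}\label{alg}
\textbf{Input:} Data $\bX$, parameters $(\beta,K,L,\Delta)$.
\begin{algorithmic}[1]
\State Compute $\bnu$. If $\pi$ is not symmetric, replace it by $\cA(\bnu)\bnu$.
\State Run the Euler scheme \eqref{eq:euler} with $\hbm=\hbm^K$.
\State Draw $s\sim\mathrm{Unif}(\{\pm1\})$ if $\pi$ is symmetric, and set $s=1$ otherwise.
\State \Return $\btheta^{\alg}=s\,\hbm^K(\hby_L,L\Delta)$.
\end{algorithmic}
\end{algorithm}

Let $\mu_{\bX}^{\alg}$ be the law of $\btheta^{\alg}$ given $\bX$.

\begin{theorem}\label{thm:main}
Let $\pi$ be finitely supported, with unit second moment. There is a constant $\beta_0(\pi)$ with the following property. For every $\beta\ge\beta_0(\pi)$ and $\xi>0$, there are $K,L,\Delta$, depending only on $(\beta,\xi,\pi)$, for which Algorithm \ref{alg} satisfies
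\[
W_2(\mu_{\bX},\mu_{\bX}^{\alg})\le\xi\sqrt n
\]
with probability $1-o_n(1)$ over $\bX$. For $\xi\le1/2$, one can take $L\le\xi^{-C}$ and $K\le C\log(\beta/\xi)$.
\end{theorem}
Apart from its last sentence, this is \cite[Theorem 3]{MW23}. Appendix \ref{app:main} deduces it from four lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{thebibliography}{GWSV11}\small
\bibitem[ADH26]{ADH26} N.~Anari, A.~Das, A.~Haqi. Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348, 2026.
\bibitem[BDM+16]{BDM16} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. \emph{NeurIPS}, 2016.
\bibitem[BEAR26]{BEAR26} A.~S.~Bandeira, A.~El Alaoui, A.~R\"odder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.
\bibitem[BGN11]{BGN11} F.~Benaych-Georges, R.~R.~Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
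\bibitem[BM11]{BM11} M.~Bayati, A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[BMN20]{BMN20} R.~Berthier, A.~Montanari, P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9, 2020.
\bibitem[CFM23]{CFM23} M.~Celentano, Z.~Fan, S.~Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. \emph{Ann. Statist.} 51, 2023.
\bibitem[DAM17]{DAM17} Y.~Deshpande, E.~Abbe, A.~Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference} 6, 2017.
\bibitem[DM14]{DM14} Y.~Deshpande, A.~Montanari. Information-theoretically optimal sparse PCA. \emph{ISIT}, 2014.
\bibitem[DS01]{DS01} K.~R.~Davidson, S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
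\bibitem[EAMS22]{EAMS22} A.~El Alaoui, A.~Montanari, M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem[EAMS25]{EAMS25} A.~El Alaoui, A.~Montanari, M.~Sellke. Sampling from mean-field Gibbs measures via diffusion processes. \emph{Probab. Math. Phys.}, 2025.
\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem[GWSV11]{GWSV11} D.~Guo, Y.~Wu, S.~Shamai, S.~Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[JM13]{JM13} A.~Javanmard, A.~Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2, 2013.
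\bibitem[KXZ16]{KXZ16} F.~Krzakala, J.~Xu, L.~Zdeborov\'a. Mutual information in rank-one matrix estimation. \emph{IEEE Information Theory Workshop}, 2016.
\bibitem[Li26]{Li26} Z.~Li. Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington--Kirkpatrick model. arXiv:2610.08199, 2026.
\bibitem[LM19]{LM19} M.~Lelarge, L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem[MMU08]{MMU08} C.~M\'easson, A.~Montanari, R.~Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem[MoV21]{MoV21} M.~Mondelli, R.~Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. \emph{AISTATS}, 2021.
\bibitem[MV21]{MV21} A.~Montanari, R.~Venkataramanan. Estimation of low-rank matrices via approximate message passing. \emph{Ann. Statist.} 49, 2021.
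\bibitem[MW23]{MW23} A.~Montanari, Y.~Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449, 2023.
\bibitem[PS26]{PS26} V.~Paliy, Y.~Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.
\bibitem[RP25]{RP25} G.~Reeves, H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\end{thebibliography}

\appendix

\section{Technical preliminaries}

From now on $\beta\ge\beta_0(\pi)$. We increase $\beta_0(\pi)$ finitely many times, always in a way that depends only on $\pi$. Let $M\ge1$ be the largest absolute value of an atom of $\pi$. Let $d$ be the smallest distance between two atoms, with $d=1$ if there is only one.

\subsection{Classical facts}\label{app:facts}

\begin{fact}[{\cite[Theorem II.11]{DS01}}]\label{fact:goe}
For a fixed set $S$ and $u>0$, we have $\P\big(\|\bW_{SS}\|_\op\ge2\sqrt{|S|/n}+u\big)\le2e^{-nu^2/4}$.
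\end{fact}

\begin{fact}[I-MMSE identities \cite{GSV05,GWSV11}]\label{fact:immse}
Let $\btheta$ take finitely many values, let $\phi(\btheta)$ lie in a Euclidean space, and let $U$ be any side information. Put $Y_s=\sqrt s\,\phi(\btheta)+\bg$, with $\bg$ standard Gaussian and independent of $(\btheta,U)$. Then
\[
\frac{\de}{\de s}I(\btheta;U,Y_s)=\frac12\E\big\|\phi(\btheta)-\E[\phi(\btheta)\mid U,Y_s]\big\|^2.
\]
In the scalar channel, $\mmse'(\gamma)=-\E\big[\operatorname{Var}(\Theta\mid\gamma\Theta+\sqrt\gamma G)^2\big]$.
\end{fact}

\begin{fact}[{State evolution \cite[Theorem 1]{JM13}; see also \cite{BM11,BMN20}}]\label{fact:se}
Let $\omega_1,\dots,\omega_n$ be independent of $\bW$, and i.i.d.\ copies of a random vector $\omega$ with finite moments. Let $f_k(h,\omega)$ be smooth Lipschitz functions. Starting from $\bh^0=\bp^{-1}=\bzero$, define
\[
p_i^k=f_k(h_i^k,\omega_i),\qquad c_k=\frac1n\sum_{i=1}^n\partial_hf_k(h_i^k,\omega_i),\qquad \bh^{k+1}=\bW\bp^k-c_k\bp^{k-1}.
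\]
Let $\tau_0=0$ and $\tau_{k+1}^2=\E f_k(\tau_kG,\omega)^2$, with $G$ independent of $\omega$, and assume $\tau_k>0$ for $k\ge1$. Then $n^{-1}\sum_i\psi(h_i^k,\omega_i)\to\E\psi(\tau_kG,\omega)$ in probability, for every $k$ and every Lipschitz $\psi$.
\end{fact}

\subsection{The scalar channel}

The derivative $\sF'=\partial_z\sF$ is the conditional variance of $\Theta$, and $\sF''$ is its conditional third cumulant. Hence $|\sF|\le M$, $0\le\sF'\le M^2$ and $|\sF''|\le C$.

\begin{lemma}\label{lem:scalar}
If $a$ is an atom of $\pi$ and $|z-\gamma a|\le d\gamma/4$, then $|\sF(z;\gamma)-a|+\sF'(z;\gamma)\le Ce^{-c\gamma}$. Moreover, $\mmse(\gamma)+|\mmse'(\gamma)|\le Ce^{-c\gamma}$ for all $\gamma>0$.
\end{lemma}
\begin{proof}
The posterior weight of an atom $a'$ is proportional to $\pi(a')e^{-(z-\gamma a')^2/(2\gamma)}$. For $a'\ne a$ we have $|z-\gamma a'|\ge3d\gamma/4$. These atoms therefore have total weight at most $e^{-d^2\gamma/4}/\pi(a)$, which gives the first claim. The second follows because $\P(\sqrt\gamma|G|>d\gamma/4)\le2e^{-d^2\gamma/32}$, and $|\mmse'|\le M^2\mmse$ by Fact \ref{fact:immse}.
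\end{proof}

Call a coordinate $i$ \emph{bad} for $(\bz,\gamma)$ if $|z_i-\gamma\theta_i|>d\gamma/4$. If at most $pn$ coordinates are bad, the lemma gives
\begin{equation}\label{eq:bad}
\|\sF(\bz;\gamma)-\btheta\|_n\le2M\sqrt p+Ce^{-c\gamma}.
\end{equation}

For $\gamma\ge\beta^2-1$, the lemma also gives $\beta^2\mmse(\gamma)\le1/(8M^2)$ and $\beta^2|\mmse'(\gamma)|\le1/2$. So the recursion \eqref{eq:se} is a $\frac12$-contraction from $[\beta^2-1,\infty)$ into $[\beta^2+t-1,\beta^2+t]$. Let $\gamma_*(t)$ be its fixed point, and set $v(t):=\mmse(\gamma_*(t))$. Then
\begin{equation}\label{eq:fp}
\gamma_*(t)+\beta^2v(t)=\beta^2+t,\qquad b_t^k\le\frac1{8M^2}\ \ (k\ge0),\qquad |\mmse(\gamma_t^k)-v(t)|\le2^{-k}\ \ (k\ge1).
\end{equation}
By the inverse function theorem, $\gamma_*$ is increasing and continuously differentiable. Hence $v$ is non-increasing. Since $\gamma_*(t)\ge t$, we have $v(t)\le\min(1,Ce^{-ct})$.

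\subsection{The noise}

\begin{lemma}\label{lem:noise}
Fix $t\ge0$ and let $\bzeta=\beta\bW\btheta+\bG(t)$. The following event $\cE_t$ has high probability:
\begin{gather*}
\big|\|\btheta\|_n^2-1\big|\le\frac1\beta,\qquad \frac1n\sum_{i=1}^n\zeta_i^4\le4(\beta^2+t)^2,\\
\max_{|S|\le pn}\|\bW_{SS}\|_\op\le5\sqrt{p\log(e/p)}\quad\text{for }p\in\{1,\beta^{-5/2}\}.
\end{gather*}
On this event, $\|\bW\|_\op\le5$ and $\|\bX\|_\op\le\beta+6$.
\end{lemma}
\begin{proof}
Given $\btheta$, the vector $\bzeta$ has the law of $(\beta^2\|\btheta\|_n^2+t)^{1/2}\bg+\beta g_0\btheta/\sqrt n$, with $(g_0,\bg)$ standard Gaussian. By the law of large numbers, $\|\btheta\|_n^2\to1$ and $n^{-1}\sum_i\zeta_i^4\to3(\beta^2+t)^2$ in probability. For the last bound, apply Fact \ref{fact:goe} with $u=3\sqrt{p\log(e/p)}$ to each of the at most $(e/p)^{pn}$ sets $S$.
\end{proof}

\section{Proof for the general sampling scheme}\label{app:gen}

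\begin{proof}[Proof of Theorem \ref{thm:gen}]
Write $\hbm_\ell=\hbm(\by(t_\ell),t_\ell)$ and $Z_\ell=(\|\hbm_\ell-\btheta\|_n^2-v(t_\ell)-\eps)_+$. For $t\in[t_\ell,t_{\ell+1}]$, the vector $\hbm_\ell$ is $\cF_t$-measurable. By Pythagoras' theorem and the monotonicity of $v$,
\begin{align*}
\|\hbm_\ell-\bm(t)\|_n^2&=\E\big[\|\hbm_\ell-\btheta\|_n^2\mid\cF_t\big]-V(t)\\
&\le v(t_\ell)-v(t_{\ell+1})+\eps+\E[Z_\ell\mid\cF_t]+|V(t)-v(t)|.
\end{align*}
Integrate over $t$ and sum over $\ell$. The differences of $v$ telescope and contribute at most $\Delta$. The contributions of the last two terms tend to zero in mean, by $\mathsf{(A1)}$ and $\mathsf{(A2)}$. The Cauchy--Schwarz inequality then gives
\[
R:=\sum_{\ell<L}\int_{t_\ell}^{t_{\ell+1}}\|\hbm_\ell-\bm(t)\|_n\,\de t\le\sqrt{T(\Delta+T\eps)}+o_P(1).
\]
Since $\rho<1$, with high probability $Re^{\Lambda T}\le1$ and the event in $\mathsf{(A3)}$ holds. Work on this event, and let $\delta_\ell=\|\hby_\ell-\by(t_\ell)\|_n$. The Brownian terms in \eqref{eq:innov} and \eqref{eq:euler} cancel. So if $\delta_j\le1$ for all $j<\ell$, then
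\[
\delta_\ell\le R+\Lambda\Delta\sum_{j<\ell}\delta_j.
\]
By induction, $\delta_\ell\le R(1+\Lambda\Delta)^\ell\le Re^{\Lambda T}\le1$ for all $\ell\le L$. Finally,
\[
\|\hbm(\hby_L,T)-\btheta\|_n\le\Lambda\delta_L+\|\hbm_L-\btheta\|_n,
\]
and $\mathsf{(A1)}$ bounds the last term.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Revealing the sign}

The top eigenvalue of $\bX$ is almost surely simple. Let $\bnu_+\in\{\bnu,-\bnu\}$ satisfy $\<\bnu_+,\btheta\>\ge0$, with ties broken by a fixed rule. We apply Theorem \ref{thm:gen} with the enlarged data
\[
\cD=(\bX,\bnu_+).
\]
From now on, $\cF_t$ and $V(t)$ refer to these data, and $\hbm^k$ denotes AMP with the spectral initialization from $\bnu_+$.

\begin{lemma}\label{lem:init}
With high probability, $\|\sF(\bnu_+;\beta^2-1)-\btheta\|_n\le\beta^{-1/2}$. If $\pi$ is not symmetric, then also $\cA(\bnu)\bnu=\bnu_+$ with high probability.
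\end{lemma}

\subsection{AMP is stable and accurate}

Call an AMP run at time $t$ \emph{admissible} if
\[
\|\by-\by(t)\|_n\le1,\qquad\|\bm^0-\btheta\|_n\le\beta^{-1/2},\qquad\|\bm^{-1}\|_n\le1.
\]
Since $\|\kappa\bnu_+\|_n\le1$, Lemma \ref{lem:init} shows that the spectral initialization meets the last two conditions with high probability.

\begin{lemma}\label{lem:stab}
On $\cE_t$, any two admissible runs $(\bm^k)$ and $(\tbm^k)$ at time $t$, with inputs $\by$ and $\tby$, satisfy for all $k\ge1$
\[
\|\bm^k-\tbm^k\|_n\le2M^2\|\by-\tby\|_n+C\beta^22^{-k}\big(\|\bm^0-\tbm^0\|_n+\|\bm^{-1}-\tbm^{-1}\|_n\big).
\]
\end{lemma}

\begin{lemma}\label{lem:mse}
For fixed $t\ge0$ and $k\ge1$, we have $\|\hbm^k(\by(t),t)-\btheta\|_n^2\le v(t)+C\beta^22^{-k}+o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:area}
We have $\int_0^\infty\E|V(t)-v(t)|\,\de t\to0$.
\end{lemma}

\subsection{Completing the proof}

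Take $\hbm=\hbm^K$. Lemma \ref{lem:mse} gives $\mathsf{(A1)}$ with $\eps=C\beta^22^{-K}$, and Lemma \ref{lem:area} gives $\mathsf{(A2)}$. Lemma \ref{lem:stab}, applied with equal initializations on the event $\bigcap_{\ell\le L}\cE_{t_\ell}$, gives $\mathsf{(A3)}$ with $\Lambda=2M^2$.

We may assume $\xi\le1/2$. Choose $1\le T\le C\log(1/\xi)$ with $v(T)\le\xi^2/32$. Then choose the least $K,L\ge1$ for which $\eps$ and $\Delta=T/L$ are both at most $\xi^2e^{-2\Lambda T}/(32\Lambda^2T^2)$. These choices satisfy $L\le\xi^{-C}$ and $K\le C\log(\beta/\xi)$. They also give $\Lambda\rho\le\xi/4$ and $v(T)+\eps\le\xi^2/16$.

Let $\Out(\bX,\bnu,\bw)$ be the output of \eqref{eq:euler} when AMP is initialized from $\bnu$. Theorem \ref{thm:gen} provides Gaussian vectors $\bw=(\bw_\ell)_{\ell\le L}$, independent of $(\bX,\bnu_+)$, such that
\begin{equation}\label{eq:close}
\|\Out(\bX,\bnu_+,\bw)-\btheta\|_n\le\xi/2+o_P(1).
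\end{equation}
We now build a pair $(\btheta',\btheta'')$ whose marginals given $\bX$ are $\mu_{\bX}^{\alg}$ and $\mu_{\bX}$.
\begin{itemize}
\item If $\pi$ is not symmetric, take $\btheta'=\Out(\bX,\cA(\bnu)\bnu,\bw)$ and $\btheta''=\btheta$. By Lemma \ref{lem:init}, $\btheta'=\Out(\bX,\bnu_+,\bw)$ with high probability.
\item If $\pi$ is symmetric, take $\btheta'=s\,\Out(\bX,\bnu_+,\bw)$ and $\btheta''=s\btheta$, where $s$ is an independent uniform sign. The measure $\mu_{\bX}$ is symmetric, so $\btheta''$ has the required law. The function $\sF(\cdot\,;\gamma)$ is odd, so $\Out(\bX,-\bnu,-\bw)=-\Out(\bX,\bnu,\bw)$. Hence the law of $\btheta'$ given $(\bX,\bnu_+)$ is $\mu_{\bX}^{\alg}$, for either value of $\bnu_+$.
\end{itemize}
In both cases $\|\btheta'-\btheta''\|_n$ is bounded by $2M$, and is at most $\xi/2+o_P(1)$ by \eqref{eq:close}. Therefore
\[
\frac1nW_2(\mu_{\bX},\mu_{\bX}^{\alg})^2\le\E\big[\|\btheta'-\btheta''\|_n^2\mid\bX\big]\le\frac{\xi^2}{4}+o_P(1),
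\]
which proves the theorem.\qed

\section{Proofs of the supporting lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:init}}

Work on $\cE_0$, and let $\bu=\bnu_+/\|\bnu_+\|_2$. The top eigenvalue of $\bX$ satisfies $\lambda\ge\beta\|\btheta\|_n^2-5\ge\beta-6$. Projecting $\lambda\bu=\bX\bu$ orthogonally to $\btheta$ removes the spike, so the component of $\bu$ orthogonal to $\btheta$ has norm at most $5/(\beta-6)$. Now $\<\bu,\btheta\>\ge0$, and both $\|\btheta\|_n$ and $\|\bnu_+\|_n/(\beta^2-1)$ are within $C/\beta$ of $1$. Hence
\[
\Big\|\frac{\bnu_+}{\beta^2-1}-\btheta\Big\|_n\le\frac C\beta.
\]
By Markov's inequality, at most $C\beta^{-2}n$ coordinates are bad for $(\bnu_+,\beta^2-1)$. The first claim follows from \eqref{eq:bad}.

If $\pi$ is not symmetric, the same display and the law of large numbers give
\[
\frac1n\sum_{i=1}^n\sin\Big(\frac{s_0\nu_{+,i}}{\beta^2-1}\Big)\ge\E\sin(s_0\Theta)-\frac C\beta-o_P(1).
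\]
So this sum is positive with high probability. Since $\cA$ is odd, the second claim follows.\qed

\subsection{Proof of Lemma \ref{lem:stab}}

\paragraph{Step 1: Few coordinates are bad.} We claim that in an admissible run, for every $k\ge1$, at most $C\beta^{-3}n$ coordinates are bad for $(\bz^k,\gamma_t^k)$.

Suppose that $\|\bm^k-\btheta\|_n\le\beta^{-1/2}$, which holds for $k=0$. Write $\gamma=\gamma_t^{k+1}=\beta^2+t-b_t^k$, so that $\gamma\ge(\beta^2+t)/2$. Substituting \eqref{eq:model} into \eqref{eq:amp} gives
\begin{align*}
\bz^{k+1}-\gamma\btheta&=\beta^2\big(\<\btheta,\bm^k\>_n-1\big)\btheta+\bzeta+\br,\\
\br&:=\beta\bW(\bm^k-\btheta)+\by-\by(t)+b_t^k(\btheta-\bm^{k-1}).
\end{align*}
The entries of the first term are at most $C\beta^{3/2}\le d\gamma/12$ in absolute value. So a bad coordinate has $|\zeta_i|>d\gamma/12$ or $|r_i|>d\gamma/12$. We also have $\|\br\|_n\le C\beta^{1/2}$. By Markov's inequality, the fraction of bad coordinates is at most
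\[
\frac{4(\beta^2+t)^2}{(d\gamma/12)^4}+\frac{C\beta}{(d\gamma/12)^2}\le C\beta^{-3}.
\]
Then \eqref{eq:bad} gives $\|\bm^{k+1}-\btheta\|_n\le C\beta^{-3/2}\le\beta^{-1/2}$, and the claim follows by induction.

\paragraph{Step 2: Contraction.} For $k\ge1$, the mean value theorem gives
\[
\bm^k-\tbm^k=\bD_k^2(\bz^k-\tbz^k),
\]
where $\bD_k$ is diagonal with entries in $[0,M]$. Let $S_k$ be the set of coordinates that are bad at step $k$ in at least one of the two runs. If $i\notin S_k$, the whole segment from $z_i^k$ to $\tilde z_i^k$ lies within $d\gamma_t^k/4$ of $\gamma_t^k\theta_i$. In that case $(\bD_k)_{ii}\le Ce^{-c\beta^2}$ by Lemma \ref{lem:scalar}.

By Step 1, the set $S=S_k\cup S_{k+1}$ has at most $\beta^{-5/2}n$ elements. On $\cE_t$ we thus have
\[
\beta\|\bX_{SS}\|_\op\le\beta^2M^2\frac{|S|}{n}+\beta\|\bW_{SS}\|_\op\le C\beta^{-1/4}\sqrt{\log\beta}.
\]
Splitting $\bD_k$ and $\bD_{k+1}$ into their parts on $S$ and off $S$, we get
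\[
\beta\|\bD_{k+1}\bX\bD_k\|_\op\le M^2\beta\|\bX_{SS}\|_\op+Ce^{-c\beta^2}\beta\|\bX\|_\op\le\frac14.
\]

Set $a_k=\|\bD_k(\bz^k-\tbz^k)\|_n$, $u=\|\by-\tby\|_n$ and $\eta=\|\bm^0-\tbm^0\|_n+\|\bm^{-1}-\tbm^{-1}\|_n$. Subtract the two recursions \eqref{eq:amp} and multiply by $\bD_{k+1}$. Since $M^2b_t^k\le1/8$, we obtain
\[
a_1\le Mu+C\beta^2\eta,\qquad a_2\le\tfrac14a_1+Mu+\eta,\qquad a_{k+1}\le\tfrac14a_k+\tfrac18a_{k-1}+Mu\quad(k\ge2).
\]
The bound $a_k\le2Mu+C\beta^22^{-k}\eta$ holds for $k=1,2$, and the last inequality propagates it with the same constant. Finally, $\|\bm^k-\tbm^k\|_n\le Ma_k$.\qed

\subsection{Proof of Lemma \ref{lem:mse}}

Drop the subscript $t$, and put $q_k=1-\mmse(\gamma^k)>0$, so that $\gamma^{k+1}=\beta^2q_k+t$. Let $\bg\sim\normal(0,\id_n)$ be independent of everything else. Let $(\tbm^k)$ be the AMP run with input $\by(t)$ and initialization
\[
\tbm^0=\sF\big(\gamma^0\btheta+\sqrt{\gamma^0}\,\bg;\gamma^0\big),\qquad\tbm^{-1}=\bzero.
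\]
This initialization is independent of $\bW$, so the usual reduction to Fact \ref{fact:se} applies. Take $\omega_i=(\theta_i,G_i(t),g_i)$, $f_0(h,\omega_i)=\tilde m_i^0$, and
\[
f_k(h,\omega_i)=\sF\big(\gamma^k\theta_i+G_i(t)+\beta h;\gamma^k\big)\qquad(k\ge1).
\]
We have $\tau_1^2=q_0$. If $\tau_k^2=q_{k-1}$, then at $h=\tau_kG$ the argument of $\sF$ is $\gamma^k\theta_i$ plus independent Gaussian noise of variance $t+\beta^2q_{k-1}=\gamma^k$. Hence $\tau_{k+1}^2=q_k$ for all $k$. Fact \ref{fact:se} now gives, in probability,
\[
\<\btheta,\bp^k\>_n\to q_k,\qquad\|\bp^k-\btheta\|_n^2\to\mmse(\gamma^k),\qquad \beta c_k\to b^k,
\]
the last limit for $k\ge1$. The argument of $\sF$ in $\bp^{k+1}$ is
\[
\gamma^{k+1}\btheta+\bG(t)+\beta\bh^{k+1}=\beta\bX\bp^k+\by(t)-\beta c_k\bp^{k-1}+\beta^2\big(q_k-\<\btheta,\bp^k\>_n\big)\btheta.
\]
As $\bp^{-1}=\bzero$, the sequence $(\bp^k)$ therefore satisfies \eqref{eq:amp} up to errors that are $o_P(1)$ in $\|\cdot\|_n$. It has the same initialization as $(\tbm^k)$. Since $\sF$ is Lipschitz and $\|\bX\|_\op\le\beta+6$ with high probability, induction on $k$ gives $\|\bp^k-\tbm^k\|_n=o_P(1)$. Thus
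\begin{equation}\label{eq:oracle}
\|\tbm^k-\btheta\|_n^2=\mmse(\gamma^k)+o_P(1).
\end{equation}

Since $\mmse(\gamma^0)\le\beta^{-2}$, the run $(\tbm^k)$ is admissible with high probability. So is the spectral run with input $\by(t)$. Lemma \ref{lem:stab} then gives $\|\hbm^k(\by(t),t)-\tbm^k\|_n\le C\beta^22^{-k}$. The squared errors of the two runs differ by at most $4M$ times this amount, and the lemma follows from \eqref{eq:oracle} and \eqref{eq:fp}.\qed

\subsection{Proof of Lemma \ref{lem:area}}

\paragraph{Step 1: The area under $v$.} Let $\mathsf I(\gamma)=I(\Theta;\sqrt\gamma\,\Theta+G)$ and $\Psi(t)=\mathsf I(\gamma_*(t))+\beta^2v(t)^2/4$. By Fact \ref{fact:immse} and \eqref{eq:fp},
\[
\Psi'(t)=\tfrac12v(t)\big(\gamma_*'(t)+\beta^2v'(t)\big)=\tfrac12v(t).
\]
Also $\Psi(t)\to H(\pi)$ as $t\to\infty$. Hence $\frac12\int_0^\infty v(t)\,\de t=H(\pi)-\Psi(0)$.

\paragraph{Step 2: The area under $\E V$ is asymptotically no smaller.} We first bound $I(\btheta;\bX)$, following \cite{KXZ16}. Let
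\[
J(\lambda,t)=\frac1nI\Big(\btheta;\ \frac{\sqrt\lambda}{n}\btheta\btheta^\sT+\bW,\ \by(t)\Big),
\]
and let $Q=\<\btheta^1,\btheta^2\>_n$, where $\btheta^1,\btheta^2$ are independent samples from the posterior given these two observations. The matrix $\sqrt{n/2}\,\bW$ is standard Gaussian in the space of symmetric matrices with the Frobenius norm. So Fact \ref{fact:immse} gives
\[
\partial_\lambda J=\tfrac14\big(\E\|\btheta\|_n^4-\E Q^2\big),\qquad\partial_tJ=\tfrac12(1-\E Q).
\]
Both derivatives are continuous in $(\lambda,t)$, and $\E\|\btheta\|_n^4=1+O(1/n)$. With $q=1-v(0)$, we get
\[
\frac{\de}{\de s}J\big(s\beta^2,(1-s)\beta^2q\big)=\frac{\beta^2}{4}\Big((1-q)^2-\E(Q-q)^2\Big)+O(1/n)\le\frac{\beta^2v(0)^2}{4}+O(1/n).
\]
Since $\beta^2q=\gamma_*(0)$, we have $J(0,\beta^2q)=\mathsf I(\gamma_*(0))$. Integrating over $s\in[0,1]$ yields $I(\btheta;\bX)/n\le\Psi(0)+O(1/n)$.

Given $\bX$, the vector $\bnu_+$ takes at most two values. Hence $H(\btheta\mid\cD)\ge nH(\pi)-I(\btheta;\bX)-\log2$. For fixed $n$, we have $I(\btheta;\by(t)\mid\cD)\to H(\btheta\mid\cD)$ as $t\to\infty$. By Fact \ref{fact:immse} and Step 1,
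\begin{equation}\label{eq:area}
\frac12\int_0^\infty\E V(t)\,\de t=\frac1nH(\btheta\mid\cD)\ge H(\pi)-\Psi(0)-O(1/n)=\frac12\int_0^\infty v(t)\,\de t-O(1/n).
\end{equation}

\paragraph{Step 3: Comparison.} The vector $\hbm^k(\by(t),t)$ is $\cF_t$-measurable, so
\[
V(t)\le\E\big[\|\hbm^k(\by(t),t)-\btheta\|_n^2\mid\cF_t\big].
\]
Since $k$ is arbitrary, Lemma \ref{lem:mse} shows that $\E(V(t)-v(t))_+\to0$ for each $t$. Estimating $\btheta$ from $\by(t)$ alone shows that $\E V(t)\le\mmse(t)\le Ce^{-ct}$. By dominated convergence, $\int_0^\infty\E(V(t)-v(t))_+\,\de t\to0$. Using $|x|=2x_+-x$ and \eqref{eq:area}, we conclude that
\[
\int_0^\infty\E|V(t)-v(t)|\,\de t\le2\int_0^\infty\E\big(V(t)-v(t)\big)_+\,\de t+O(1/n)\longrightarrow0.
\]
This proves the lemma.\qed

\end{document}
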